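\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathbb I}
\newcommand{\Normal}{\mathcal N}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\Dir}{\mathcal E}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Ot}{\widetilde O}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Can Metropolized Hamiltonian Monte Carlo beat $d^{1/4}$?\\
A corrected leapfrog integrator with gradient complexity $d^{1/6}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
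Chen, Gatmiry and Jiang proved that Metropolized Hamiltonian Monte Carlo (HMC) samples from a warm start with $\Ot(d^{1/4})$ gradient evaluations if the target on $\R^d$ is log-smooth, satisfies isoperimetry, and has a Hessian that is Lipschitz in Frobenius norm. Under the same assumptions, we lower the cost to $\Ot(d^{1/6})$ by changing the integrator. The chain remains exactly reversible, uses one accept-reject test per trajectory, and has polylogarithmic dependence on the accuracy and the warmness. The new integrator adds a few random reflections to a leapfrog-type step. Their likelihood ratio cancels the leading energy error, so this error does not accumulate along the trajectory. The reflection times are drawn by bisection on function values, which makes the likelihood ratio exactly computable. The analysis needs only a Poincar\'e inequality. For log-concave targets, it also retains the accelerated dependence on the condition numbers that was recently obtained with the factor $d^{1/4}$.
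\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo~\cite{DKPR87} samples from a density $\mu\propto e^{-f}$ on $\R^d$ in three stages. It draws a Gaussian momentum, integrates Hamilton's equations numerically, and submits the endpoint to a Metropolis--Hastings test. The test makes $\mu$ exactly stationary, however the algorithm is tuned. It also limits the step-size, because the error of the whole trajectory has to stay of order one.

For the leapfrog integrator on regular product targets, this leads to a step-size of order $d^{-1/4}$~\cite{BPR13}. Chen, Gatmiry and Jiang~\cite{CGJ23} turned that scaling into a mixing time bound for general targets. If $f$ is $L$-smooth, $\nabla^2f$ is $\gamma L^{3/2}$-Lipschitz in Frobenius norm, and $\mu$ has Cheeger coefficient $\psi_\mu$, their main theorem gives the warm-start gradient complexity
\begin{equation}\label{eq:old}
\Ot\big(L\psi_\mu^{-2}(1+\gamma)^{2/3}d^{1/4}\big).
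\end{equation}

The usual way to lower the exponent is to use an integrator of higher order and assume bounds on more derivatives of $f$. We ask whether a Metropolized HMC algorithm can beat $d^{1/4}$ with no further assumption. There is room for this. With $L$ and $\gamma$ fixed, one leapfrog step of size $\eta$ has a leading energy error of order $\eta^3d^{1/2}$, which is tolerable up to $\eta\approx d^{-1/6}$. The restriction $\eta\lesssim d^{-1/4}$ comes from adding $1/\eta$ such errors. We construct an integrator in which they do not add up.

\subsection{Related work}

We begin with Metropolized algorithms. Here $\kappa$ denotes the condition number and $\kappa_H=\gamma\kappa^{3/2}$ its third-order analogue. For strongly log-concave targets, the Metropolis-adjusted Langevin algorithm has warm-start complexity $\widetilde\Theta(\kappa d^{1/2})$~\cite{WSC22}. Multi-step HMC was analyzed in~\cite{CDWY20}, and~\cite{CGJ23} reached~\eqref{eq:old}. Under strong convexity, Zhang, Altschuler and Chewi~\cite{ZAC26} produced the required warm start with the same dimension dependence. Bou-Rabee~\cite{BR26a,BR26b} obtained square-root dependence on $\kappa$ for adjusted kinetic samplers. Oberd\"orster~\cite{Obe26} proved the bound $\Ot((\kappa^{1/2}+\kappa_H^{1/2})d^{1/4})$ for strongly log-concave targets with a Frobenius-Lipschitz Hessian. We know of no earlier exponent below $1/4$ for a Metropolized chain on this class.

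A second line of work tolerates a small bias and assumes only a Lipschitz gradient. The proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang~\cite{CCLZ26a} and the reflected proximal dynamics of Yuan, Guo and Chen~\cite{YGC26} use $\Ot(\kappa^{1/2}d^{1/4})$ queries from a warm start. The latter paper also treats semiconvex potentials under a Poincar\'e inequality. The Gaussian cloud sampler~\cite{CCLZ26c} uses $\Ot(\kappa d^{1/5})$ queries under a log-Sobolev inequality and needs no warm start. This is the smallest stated exponent we know among bounds that are polylogarithmic in the accuracy $\epsilon$. If that requirement and exact stationarity are both dropped, then $C_\nu(d/\epsilon)^\nu$ queries suffice at fixed $\kappa$ for every $\nu>0$~\cite{Ope26,GYH26}. We do not improve on those results in their regime.

Our construction is closest to~\cite{CCLZ26a,YGC26}. From them we take the idea of alternating a reflection with a harmonic half-turn that is corrected by bounces, in the augmented space of the proximal sampler~\cite{LST21}. Forces evaluated at a random reference point appear in~\cite{CCLZ26b,YGC26}. The bounces come from~\cite{BVD18,BGKR20}, and our way of softening them is in the spirit of~\cite{MRZ23}. Metropolis tests that compare a path with its reversal are used in~\cite{NCMC11} and, for piecewise deterministic processes, in~\cite{CPS25}. Random trajectory lengths are studied in~\cite{BS17}. Like the proofs in~\cite{CCLZ26a,YGC26}, ours is a discrete form of $L^2$ hypocoercivity~\cite{DMS15}. The use of the Frobenius condition through moment bounds at stationarity follows~\cite{CGJ23}.

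\subsection{Our contribution}

Under the assumptions of~\eqref{eq:old}, we prove that Metropolized HMC with a corrected leapfrog integrator has complexity
\[
\Ot\big(L\psi_\mu^{-2}\,(1+\gamma^{1/2}+\gamma^{1/3}d^{1/6})\big),
\]
counting evaluations of both $f$ and $\nabla f$. This improves the powers of $d$ and of $\gamma$, at the price of more logarithmic factors. For log-concave targets, the same theorem gives $\Ot((\kappa^{1/2}+\kappa_H^{1/2})d^{1/6})$. Table~\ref{tab:1} compares these bounds with earlier ones. We claim no improvement for the unmodified leapfrog integrator.

The algorithm has two new ingredients. First, the bounces respond only to the \emph{odd part} of the local potential. The even part contains the quadratic term, whose size $\eta^2d^{1/2}$ limits the step-size of earlier half-turn methods. A half-turn nearly preserves the even part, so we leave it to the Metropolis test. Second, the bounce rate is chosen so that its integral is a difference of function values. Bounce times can then be drawn by bisection, with explicitly known probabilities and no a priori bound on the rate.

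\begin{table}[ht]
\centering\small
\begin{tabular}{ccccc}
\toprule
 & Target & Lipschitz Hessian & Exactly stationary & \#Evaluations\\
\midrule
\cite{CGJ23} & Cheeger & Frobenius & yes & $\kappa(1+\gamma)^{2/3}d^{1/4}$\\
\cite{CCLZ26c} & log-Sobolev & not needed & no & $\kappa d^{1/5}$\\
Corollary~\ref{cor:iso} & Poincar\'e & Frobenius & yes & $\kappa(1+\gamma)^{1/2}d^{1/6}$\\
\midrule
\cite{CCLZ26a,YGC26} & strongly log-concave & not needed & no & $\kappa^{1/2}d^{1/4}$\\
\cite{Obe26} & strongly log-concave & Frobenius & yes & $(\kappa^{1/2}+\kappa_H^{1/2})d^{1/4}$\\
Corollary~\ref{cor:lc} & log-concave & Frobenius & yes & $(\kappa^{1/2}+\kappa_H^{1/2})d^{1/6}$\\
\bottomrule
\end{tabular}
\caption{Warm-start bounds that are polylogarithmic in $1/\epsilon$, with logarithms omitted. In each row, $\kappa$ is $L$ times the relevant constant: $\psi_\mu^{-2}$, the log-Sobolev or Poincar\'e constant, or the inverse strong convexity. Stationarity refers to the implemented algorithm. The results of~\cite{CCLZ26c,Obe26} also cover some starts that are not warm.}
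\label{tab:1}
\end{table}

Section~\ref{sec:prelim} defines the algorithm and states the assumptions. Section~\ref{sec:main} gives the main theorem and derives it from three lemmas. Section~\ref{sec:move} shows that trajectories move far, and Section~\ref{sec:accept} controls the acceptance rate. Section~\ref{sec:examples} contains examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov chain basics}

Let $P$ be a Markov kernel that is reversible with respect to $\mu$. Its lazy version is $(\Id+P)/2$, and its Dirichlet form is
\[
\Dir(g)=\tfrac12\iint (g(x')-g(x))^2P(x,dx')\,\mu(dx).
\]
A law $\mu_0$ is \emph{$M$-warm} if $\mu_0\le M\mu$. The mixing time $\tau_{\rm mix}(\epsilon,\mu_0)$ is the first $n$ at which the chain started from $\mu_0$ is within $\epsilon$ of $\mu$ in total variation.

\subsection{HMC with a corrected leapfrog integrator}\label{sec:alg}

Write $z=(q,p)$ for a position and a momentum, and let $\Pi=\mu\times\Normal(0,\Id_d)$. The parameters are a step-size $\eta>0$, a mean number of steps $K\ge1$, and an integer $\ell\geq2$ that will be logarithmic. Set
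\[
h=\eta/2,\qquad \rho=1/(4\ell),\qquad N=2^\ell,\qquad \tau=\pi/N,\qquad t_j=j\tau .
\]

\paragraph{One corrected step.} Given $z$, the following procedure returns a state $z'$ and a weight $r\ge0$.

\emph{1. Centering.} Put $y=q+hp$ and draw $\xi\sim\Normal(0,\Id_d)$. Starting from $c^{(0)}=y$, iterate
\begin{equation}\label{eq:center}
c^{(j+1)}=y-\tfrac{h^2}{2}\big[\nabla f(c^{(j)}+h\xi)+\nabla f(c^{(j)}-h\xi)\big].
\end{equation}
Let $c=c^{(\ell)}$, which depends only on $(y,\xi)$, and let $v=(q-c)/h$. Define the odd and the even function
\begin{equation}\label{eq:RS}
R(a)=\frac{f(c+ha)-f(c-ha)}2+\frac{a\cdot(c-y)}h,\qquad
S(a)=\frac{f(c+ha)+f(c-ha)}2 .
\end{equation}
We append one coordinate and write $\hat a=(a,a_\circ)\in\R^{d+1}$ and $\hat R(\hat a)=R(a)+\rho a_\circ$. Thus $|\nabla\hat R|\ge\rho$. Draw $v_\circ\sim\Normal(-\rho,1)$ and $\hat w\sim\Normal(0,\Id_{d+1})$, and put $\hat v=(v,v_\circ)$.

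\emph{2. Half-turn.} Start at $(\hat a_0,\hat b_0)=(\hat v,\hat w)$ and follow the rotation $\frac{d}{dt}(\hat a_t,\hat b_t)=(\hat b_t,-\hat a_t)$ up to time $\pi$, with reflections at grid times chosen as follows. At the current time $t_i$, initially $t_0$, define along the unreflected rotation
\begin{equation}\label{eq:clock}
\Lambda(t)=t-t_i+\tfrac12\big[\hat R(\hat a_t)-\hat R(\hat a_{t_i})\big],\qquad t_i\le t\le\pi .
\end{equation}
Draw a standard exponential variable $E$ and set $(j_-,j_+)=(i,N)$. While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$, and set $j_-=j$ if $\Lambda(t_j)<E$ and $j_+=j$ otherwise. Then rotate to time $t_{j_+}$. If $j_+=N$, stop. Otherwise apply
\begin{equation}\label{eq:reflect}
\hat b\ \leftarrow\ \hat b-2\,\frac{\hat b\cdot\nabla\hat R(\hat a)}{|\nabla\hat R(\hat a)|^2}\,\nabla\hat R(\hat a)
\end{equation}
and repeat from $i=j_+$. If an $(\ell+1)$-th reflection is called for, abort and return $z'=z$ and $r=0$.

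\emph{3. Output.} Let $(\hat v',\hat w')=(\hat a_\pi,-\hat b_\pi)$, and let $J\subset\{1,\dots,N-1\}$ be the set of reflection indices. Write $Q(J\mid\hat v,\hat w)$ for the probability that the half-turn started at $(\hat v,\hat w)$ reflects exactly at $J$, and let $N-J=\{N-j:j\in J\}$. Return
\begin{equation}\label{eq:out}
q'=c+hv',\qquad p'=\frac{q'-y}{h},\qquad
r=\frac{e^{-\hat R(\hat v')-S(v')}\,Q(N-J\mid\hat v',\hat w')}{e^{-\hat R(\hat v)-S(v)}\,Q(J\mid\hat v,\hat w)} .
\end{equation}

The weight is exactly computable, even if $\Lambda$ is not monotone. A bisection reaches a prescribed index through a unique sequence of at most $\ell$ comparisons. These confine $E$ to an interval determined by at most $\ell$ values of $\Lambda$, and $Q$ is a product of $|J|+1$ probabilities of such intervals. One step therefore uses $O(\ell)$ gradients and $O(\ell^2)$ function values.

If there is no reflection, then $v'=-v$ and the step reads
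\[
y=q+\tfrac\eta2p,\qquad p'=p-\eta\,\frac{y-c}{h^2},\qquad q'=y+\tfrac\eta2p'.
\]
This is a drift-kick-drift leapfrog step with a modified force, and its energy error is $-2R(v)$. At the fixed point of~\eqref{eq:center}, it is the implicit midpoint rule for the potential $\frac12[f(\cdot+h\xi)+f(\cdot-h\xi)]$.

\paragraph{Metropolized HMC.} From $q_0$, draw $p_0\sim\Normal(0,\Id_d)$ and an independent length $k$ with
\[
\Prob(k=j)=(1-s)s^j\quad(j\ge0),\qquad s=K/(K+1),
\]
so that $\E k=K$. Run $k$ corrected steps, with weights $r_1,\dots,r_k$. Move to the final position with probability $\min\{1,r_1\cdots r_k\}$, and otherwise stay at $q_0$. From now on, $P$ is this kernel and $\Dir$ is its Dirichlet form.

The analysis uses three auxiliary kernels on phase space. The first is the flip $U(q,p)=(q,-p)$. The second, $V$, runs one corrected step and moves to $Uz'$ with probability $\min\{1,r\}$, staying at $z$ otherwise. Note that $V$ does not change $y=q+hp$. The third is $W=VU$, which moves to $z'$ upon acceptance and to $Uz$ upon rejection, as in~\cite{Hor91}.

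\begin{lemma}\label{lem:rev}
For every $C^1$ potential $f$ with $e^{-f}$ integrable and all parameter values, $P$ is reversible with respect to $\mu$, and $V$ is reversible with respect to $\Pi$. In particular, $W$ preserves $\Pi$.
\end{lemma}

The proof is in Appendix~\ref{app:rev}.

\subsection{Notation}

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. We write $\|X\|_{L^k}=(\E|X|^k)^{1/k}$, using the spectral norm if $X$ is a matrix. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\Pi)$, and functions of $q$ or of $y$ are viewed as functions of $z$. We set $d_\ell=d+\ell$. The notations $\lesssim$ and $O(\cdot)$ hide universal constants. The notation $\Ot(\cdot)$ also hides powers of logarithms of all parameters, including $M$ and $1/\epsilon$.

\subsection{Regularity properties of the target}

\begin{assumption}\label{ass}
The potential $f$ is thrice differentiable. There are $L>0$, $\beta\in[0,L]$ and $B=\gamma L^{3/2}\ge0$ such that, for all $x,u\in\R^d$,
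\[
-\beta\Id_d\preceq\nabla^2f(x)\preceq L\Id_d,\qquad \|\nabla^3f(x)[u,\cdot,\cdot]\|_F\le B|u| .
\]
Moreover, $\mu\propto e^{-f}$ satisfies the Poincar\'e inequality $\Var_\mu(g)\le\CP\,\E_\mu|\nabla g|^2$.
\end{assumption}

By Cheeger's inequality, Assumption~1 of~\cite{CGJ23} implies ours with $\beta=L$ and $\CP\lesssim\psi_\mu^{-2}$. We put $\kappa=L\CP$ and $\kappa_H=B\CP^{3/2}$. Integration by parts gives $\E_\mu|\nabla f|^2=\E_\mu\Delta f\le Ld$. It also gives $1=\Cov_\mu(x_1,\partial_1f)\le L\CP$, so $\kappa\ge1$.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $\mu$ satisfy Assumption~\ref{ass}, let $\mu_0$ be $M$-warm, and let $\epsilon\in(0,1)$. Set
\[
\Gamma=1+\beta\CP+\frac{\CP}{K^2\eta^2}.
\]
Suppose that $\ell\ge C_0\log(2dK\Gamma M/\epsilon)$ and
\begin{equation}\label{eq:cond}
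\eta^2L\le\tfrac12,\qquad \eta^3B\,d_\ell^{1/2}\le\ell^{-5},\qquad
K\eta^3B\,\big(1+\eta^2L\,d_\ell^{1/2}\big)\le\ell^{-5}.
\end{equation}
Then the lazy version of the Metropolized HMC chain of Section~\ref{sec:alg} satisfies
\[
\tau_{\rm mix}(\epsilon,\mu_0)=O\big(\Gamma\ell\log(2M/\epsilon)\big).
\]
Running it for this long takes $O(K\Gamma\ell^3)$ gradient evaluations and $O(K\Gamma\ell^4)$ function evaluations in expectation.
\end{theorem}

The main theorem of~\cite{CGJ23} requires $K\eta^3B\,d^{1/2}\lesssim1$. The gain comes from the absence of $K$ in the second condition of~\eqref{eq:cond}.

To choose the parameters, let $T=(\beta+1/\CP)^{-1/2}$ and
\begin{equation}\label{eq:tune}
\frac1\eta=2L^{1/2}+2\ell^{5/2}\Big[(Bd_\ell^{1/2})^{1/3}+(TB)^{1/2}+(TBLd_\ell^{1/2})^{1/4}\Big],\qquad K=\frac T\eta .
\end{equation}
Then~\eqref{eq:cond} holds, $\Gamma=2(1+\beta\CP)$, and $K\ge1$ because $T\ge(2L)^{-1/2}$. Since $K$ is polynomially bounded in $\ell,d,\kappa,\gamma$, we may take $\ell=\lceil C\log(2d\kappa(1+\gamma)M/\epsilon)\rceil$ for a universal $C$. The total cost is $\Ot((1+\beta\CP)T/\eta)$. The choices $\beta=L$ and $\beta=0$ give the next two corollaries. For the first, note that $(\gamma d^{1/2})^{1/4}\le1+(\gamma d^{1/2})^{1/3}$.

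\begin{corollary}[Isoperimetric targets]\label{cor:iso}
Under Assumption~\ref{ass}, Metropolized HMC with the parameters~\eqref{eq:tune} for $\beta=L$ reaches total variation error $\epsilon$ from an $M$-warm start with
\[
\Ot\big(\kappa\,(1+\gamma^{1/2}+\gamma^{1/3}d^{1/6})\big)
\]
expected evaluations of $f$ and $\nabla f$. If $\mu$ has Cheeger coefficient $\psi_\mu$, one can take $\kappa=O(L/\psi_\mu^2)$.
\end{corollary}

\begin{corollary}[Log-concave targets]\label{cor:lc}
If $f$ is also convex, the parameters~\eqref{eq:tune} for $\beta=0$ give the cost
\[
\Ot\big(\kappa^{1/2}+\kappa_H^{1/2}+(\kappa\kappa_H)^{1/4}d^{1/8}+\kappa_H^{1/3}d^{1/6}\big)
\le\Ot\big((\kappa^{1/2}+\kappa_H^{1/2})\,d^{1/6}\big).
\]
\end{corollary}

For example, the last cost is $\Ot(\kappa^{1/2}d^{1/6})$ when $\gamma=O(1)$ and $\kappa\le d^{1/3}$.

\paragraph{Main proof strategy.} The reflections make it hard to compare the proposals from two nearby points, as a conductance proof would do. We instead prove a Poincar\'e inequality for $P$, up to an exponentially small error. The hypotheses of Theorem~\ref{thm:main} are in force in all the lemmas below. Implicit constants never depend on $C_0$, so an $O(\ell^{-1/2})$ quantity can be made as small as needed.

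Call $y$ \emph{regular} if $h|\nabla f(y)|\le2^\ell$. Under $\Pi$ we have $h^2\E|\nabla f(y)|^2\le2h^2(Ld+L^2h^2d)\le d$, and hence
\begin{equation}\label{eq:regular}
\Pi(y\text{ is not regular})\le d\,4^{-\ell}\le e^{-\ell}.
\end{equation}
Let $\bar q(y)=\E_\Pi[q\mid y]$. The first lemma says that $V$ rarely rejects, and that it almost reflects $q$ through $\bar q(y)$ in each fixed direction.

\begin{lemma}[Acceptance rate control]\label{lem:accept}
Let $z\sim\Pi$ and make one transition of $V$.
\begin{enumerate}
\item[(a)] The rejection probability $\alpha(z)$ satisfies $\Pi(\alpha>1/K)\lesssim Ke^{-\ell}$.
\item[(b)] For every regular $y$ and every unit vector $u$, the function $X=u\cdot(q-\bar q(y))/h$ satisfies
\[
\E\big[(X+VX)^2\mid y\big]\le K^{-2}.
\]
\item[(c)] Outside a set of pairs $(z,\xi)$ of probability $O(e^{-\ell})$, the conditional probability that the step has no reflection and is accepted is at least $1/500$.
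\end{enumerate}
\end{lemma}

Now let $z_0\sim\Pi,z_1,z_2,\dots$ be a chain with kernel $W$, and let $k$ be the independent geometric length. For a function $g$ of the position, put
\[
\widetilde\Dir(g)=\tfrac12\E\,(g(q_k)-g(q_0))^2 .
\]

\begin{lemma}[Movement of trajectories]\label{lem:move}
For bounded $g$, $\ \Var_\mu(g)\lesssim\Gamma\big(\widetilde\Dir(g)+K^2e^{-\ell}\|g\|_\infty^2\big)$.
\end{lemma}

\begin{lemma}[One test per trajectory]\label{lem:compare}
For bounded $g$, $\ \widetilde\Dir(g)\lesssim\ell\,\Dir(g)+K^2e^{-\ell}\|g\|_\infty^2$.
\end{lemma}

Section~\ref{sec:move} derives Lemmas~\ref{lem:move} and~\ref{lem:compare} from Lemma~\ref{lem:accept}, which is proved in Section~\ref{sec:accept}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $1+g_n$ be the density, with respect to $\mu$, of the lazy chain after $n$ iterations. By reversibility, $g_{n+1}=\frac12(\Id+P)g_n$. Thus $g_n$ has mean zero and $\|g_n\|_\infty\le M$. If $C_0$ is large, Lemmas~\ref{lem:move} and~\ref{lem:compare} give, for a universal $C\ge1$,
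\[
\|g_n\|^2\le C\Gamma\ell\,\Dir(g_n)+C\Gamma K^2e^{-\ell}M^2\le C\Gamma\ell\,\Dir(g_n)+\epsilon^2 .
\]
The spectrum of the lazy kernel lies in $[0,1]$, so
\[
\|g_{n+1}\|^2\le\ip{g_n}{g_{n+1}}=\|g_n\|^2-\tfrac12\Dir(g_n)
\le\|g_n\|^2-\frac{\|g_n\|^2-\epsilon^2}{2C\Gamma\ell}.
\]
It follows that $\|g_n\|^2\le\epsilon^2+M^2e^{-n/(2C\Gamma\ell)}$. The total variation distance is at most $\|g_n\|/2$, which proves the mixing time bound. An iteration takes at most $K$ corrected steps on average, and $\log(2M/\epsilon)\le\ell$. This gives the evaluation counts. \qed

\section{Movement of trajectories}\label{sec:move}

For a function $g$ of the position, write $\bar g(y)=\E_\Pi[g\mid y]$. We bound $g-\bar g$ using a single step and $\bar g$ using the whole trajectory. For $F\in L^2(\Pi)$, let
\[
\mathcal Q(F)=\ip F{(\Id-W)F}=\tfrac12\E\,(F(z_1)-F(z_0))^2 .
\]

\subsection{Intermediate results}

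The next two lemmas are proved in Appendix~\ref{app:move}.

\begin{lemma}\label{lem:local}
For bounded $g$, $\ \|g-\bar g\|^2\lesssim\mathcal Q(g)+e^{-\ell}\|g\|_\infty^2$.
\end{lemma}

Let $\mu_h=\mu*\Normal(0,h^2\Id_d)\propto e^{-f_h}$ be the law of $y$, and let $\Lop=\Delta-\nabla f_h\cdot\nabla$.

\begin{lemma}\label{lem:test}
For $\phi\in C_c^\infty(\R^d)$, viewed as a function of $y$, put $\Phi=\nabla\phi(y)\cdot(q-\bar q(y))$. Then $\ip g\Phi=-h^2\ip{\bar g}{\Lop\phi}$ for every bounded function $g$ of the position, and
\[
\|\Phi\|\lesssim h\|\nabla\phi\|\lesssim h\,\CP^{1/2}\|\Lop\phi\|,\qquad
\|\Phi+U\Phi\|\lesssim h^2(1+\beta\CP)^{1/2}\|\Lop\phi\| .
\]
The functions $\Lop\phi$ are dense in the mean-zero subspace of $L^2(\mu_h)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:move}}

We may assume that $g$ has mean zero. Let $F=(1-s)\sum_{j\ge0}s^jW^jg$ and $D=g-F$. Then $\|F\|_\infty\le\|g\|_\infty$ and $F=(1-s)g+sWF$. Therefore
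\begin{equation}\label{eq:resolvent}
D=K(F-VUF),\qquad \widetilde\Dir(g)=\ip gD=\|D\|^2+K\mathcal Q(F).
\end{equation}
In particular, $\mathcal Q(g)\le2\mathcal Q(F)+2\mathcal Q(D)\le2\mathcal Q(F)+4\|D\|^2\le4\widetilde\Dir(g)$. By Lemma~\ref{lem:local}, the quantity
\[
\delta=\|D\|+\|g-\bar g\|+Ke^{-\ell/2}\|g\|_\infty
\]
satisfies $\delta^2\lesssim\widetilde\Dir(g)+K^2e^{-\ell}\|g\|_\infty^2$.

Take $\phi$ and $\Phi$ as in Lemma~\ref{lem:test}, and put $\Psi=\Phi+V\Phi$. Pair the first identity in~\eqref{eq:resolvent} with $\Phi$. Since $V$ is self-adjoint,
\[
K^{-1}\ip D\Phi=\ip{F+UF}\Phi-\ip{UF}\Psi .
\]
The flip is self-adjoint and $Ug=g$, so $F+UF=2g-D-UD$ and
\begin{equation}\label{eq:key}
2\ip g\Phi=\ip D{\Phi+U\Phi}+K^{-1}\ip D\Phi+\ip{UF}\Psi .
\end{equation}

Because $V$ preserves $\Pi$ and fixes $y$, we have $\E[\Psi\mid y]=0$. In the last term of~\eqref{eq:key} we may thus replace $UF$ by $UF-\bar g=g-\bar g-UD$. This function has norm at most $\delta$ and is bounded by $2\|g\|_\infty$. On regular $y$, apply Lemma~\ref{lem:accept}(b) in the direction of $\nabla\phi(y)$. On the remaining $y$, use~\eqref{eq:regular} and $\|\Psi\|\le2\|\Phi\|$. We get
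\[
|\ip{UF}\Psi|\le\delta\,\frac hK\|\nabla\phi\|+4e^{-\ell/2}\|g\|_\infty\|\Phi\|\lesssim\delta\,\frac hK\|\nabla\phi\| .
\]
Now divide~\eqref{eq:key} by $h^2$ and apply Lemma~\ref{lem:test}:
\[
|\ip{\bar g}{\Lop\phi}|\lesssim\Big[(1+\beta\CP)^{1/2}+\frac{\CP^{1/2}}{Kh}\Big]\,\delta\,\|\Lop\phi\|\lesssim\Gamma^{1/2}\delta\,\|\Lop\phi\| .
\]
By density, $\|\bar g\|\lesssim\Gamma^{1/2}\delta$. The identity $\Var_\mu(g)=\|\bar g\|^2+\|g-\bar g\|^2$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $\mathcal B=\{\alpha>1/K\}$. By stationarity and Lemma~\ref{lem:accept}(a), one of $z_0,\dots,z_{k-1}$ lies in $\mathcal B$ with probability at most $K\,\Pi(\mathcal B)\lesssim K^2e^{-\ell}$.

Generate $k$ by stopping with probability $1-s$ before each step. From a state outside $\mathcal B$, the probability of continuing and then rejecting is at most $s/K=1-s$, which is the probability of stopping. So the trajectory makes $2\ell$ or more rejections from states outside $\mathcal B$ with probability at most $2^{-2\ell}$. These two exceptional events contribute $O(K^2e^{-\ell}\|g\|_\infty^2)$ to $\widetilde\Dir(g)$.

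Outside them, the rejections cut the trajectory into at most $2\ell$ runs of accepted steps. A rejection does not change the position. By Cauchy--Schwarz, $(g(q_k)-g(q_0))^2$ is at most $2\ell$ times the sum of the squared increments of $g$ over the runs.

The first run starts from $\Pi$. A run that starts at time $i\ge1$ requires $k\ge i$ and a rejection at $z_{i-1}\notin\mathcal B$. On that event, the law of $z_i=Uz_{i-1}$ is dominated by $(s^i/K)\Pi$. The starting measures of all runs therefore add up to at most $(1+K^{-1}\sum_{i\ge1}s^i)\Pi=2\Pi$. After $j$ accepted steps, a run ends by stopping or by a rejection outside $\mathcal B$ with probability at most $2(1-s)$. Hence the expected sum of squared increments is at most
\[
4\sum_{j\ge0}(1-s)s^j\,\E\Big[(g(q_j^*)-g(q_0^*))^2\prod_{i=1}^j\min\{1,r_i\}\Big],
\]
where $q_j^*$ and $r_j$ are the positions and weights of successive corrected steps started from $\Pi$. Since $\prod_i\min\{1,r_i\}\le\min\{1,\prod_ir_i\}$, this is at most $8\Dir(g)$. \qed

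\section{Acceptance rate}\label{sec:accept}

\subsection{Notation and proof strategy}

Define
\[
\zeta=h^2L,\qquad\theta=h^3B+2^{-\ell},\qquad\sigma=\theta\,d_\ell^{1/2},\qquad\omega=\theta+\zeta\sigma .
\]
For large $C_0$, the hypotheses of Theorem~\ref{thm:main} imply
\begin{equation}\label{eq:small}
\zeta\le\tfrac18,\qquad\sigma\le\ell^{-5},\qquad K\omega\le\ell^{-5},\qquad Kd_\ell\,e^{-\ell/4}\le\ell^{-5}.
\end{equation}
The definitions~\eqref{eq:RS} give, for all $a$ and all unit $u$,
\begin{equation}\label{eq:derivs}
\|\nabla^2R(a)\|_\op\le\zeta,\quad\|\nabla^2S(a)\|_\op\le\zeta,\quad|\nabla S(a)|\le\zeta|a|,\quad\|\nabla^3R(a)[u,\cdot,\cdot]\|_F\le\theta .
\end{equation}
If $z\sim\Pi$, the density of $q$ given $y$ is proportional to $e^{-f(q)-|q-y|^2/(2h^2)}$. So the law of $v$ given $(y,\xi)$ is
\begin{equation}\label{eq:nu}
\nu(dv)\propto\exp\big(-\tfrac12|v|^2-S(v)-R(v)\big)\,dv .
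\end{equation}
For $\chi\in[0,1]$, let $\nu_\chi\propto\exp(-\frac12|v|^2-\chi S(v))$. The measures $\nu_\chi$ are symmetric, and both they and $\nu$ are $\frac78$-strongly log-concave. For $Z=(v,w)\in\R^{2d}$ and a time $t$, we write
\begin{equation}\label{eq:ab}
a=v\cos t+w\sin t,\qquad b=w\cos t-v\sin t .
\end{equation}
Finally, let $m=\E\nabla R(G)$, where $G\sim\Normal(0,\Id_d)$ and $(y,c)$ is held fixed.

The proof has two parts. We first show that, up to logarithms, $\nabla R(a)$ has length $\sigma$, while its inner products with a fixed unit vector and with $\nabla S(v)$ have the much smaller size $\omega$. We then show that $\hat R$ cancels from the weight~\eqref{eq:out}. What remains is the change of $S$ under a few displacements along $\nabla R$.

\subsection{Intermediate concentration results}

The proofs of the following three lemmas are in Appendix~\ref{app:accept}. In each of them, $u$ is a fixed unit vector.

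\begin{lemma}\label{lem:moments}
Define $R$ and $S$ by~\eqref{eq:RS} with arbitrary fixed $y,c\in\R^d$. Let $\chi\in[0,1]$, $t\in[0,\pi]$ and $Z\sim\nu_\chi\times\Normal(0,\Id_d)$. Then
\begin{gather*}
\|Z\|_{L^{2\ell}}\lesssim d_\ell^{1/2},\qquad\|\nabla^2R(a)\|_{L^{2\ell}}\lesssim\ell^{1/2}\theta,\\
\|\nabla R(a)-m\|_{L^\ell}\lesssim\ell\sigma,\qquad\|u\cdot(\nabla R(a)-m)\|_{L^\ell}\lesssim\ell\omega .
\end{gather*}
If $|m|\lesssim\ell\sigma$, then also $\|b\cdot\nabla R(a)\|_{L^\ell}\lesssim\ell^{3/2}\sigma$ and $\|\nabla S(v)\cdot\nabla R(a)\|_{L^\ell}\lesssim\ell^{3/2}\zeta\sigma$.
\end{lemma}

\begin{lemma}\label{lem:center}
For each regular $y$ there is a point $\bar c$, depending only on $y$, such that with probability at least $1-3e^{-\ell}$ over $\xi$,
\begin{equation}\label{eq:goodxi}
|m|\lesssim\ell\sigma,\qquad|u\cdot m|\lesssim\ell\omega,\qquad|u\cdot(c-\bar c)|\lesssim h\ell\omega .
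\end{equation}
\end{lemma}

\begin{lemma}\label{lem:typical}
Fix $(y,\xi)$ satisfying~\eqref{eq:goodxi}. There is a set $\Omega\subset\R^{2d}$, of probability at least $1-e^{-\ell}$ under $\nu\times\Normal(0,\Id_d)$, such that for every $Z$ within distance $1$ of $\Omega$ and every $t\in[0,\pi]$,
\begin{equation}\label{eq:typical}
\begin{gathered}
|Z|\lesssim d_\ell^{1/2},\qquad\|\nabla^2R(a)\|_\op\lesssim\ell^{1/2}\theta,\qquad|\nabla R(a)|\lesssim\ell\sigma,\qquad|u\cdot\nabla R(a)|\lesssim\ell\omega,\\
|b\cdot\nabla R(a)|\lesssim\ell^{3/2}\sigma,\qquad|\nabla S(v)\cdot\nabla R(a)|\lesssim\ell^{3/2}\zeta\sigma .
\end{gathered}
\end{equation}
\end{lemma}

\subsection{Analysis of one half-turn}

\begin{lemma}\label{lem:turn}
Suppose that~\eqref{eq:goodxi} holds, $(v,w)\in\Omega$, and $v_\circ^2+w_\circ^2\le\ell^2$. Then the half-turn aborts with probability at most $e^{-\ell}$, and it has no reflection with probability at least $e^{-3\pi/2}$. Whenever it does not abort,
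\[
|u\cdot(v+v')|\lesssim\ell^4\omega,\qquad|\log r|\lesssim\ell^{-1/2}K^{-1}.
\]
\end{lemma}

\begin{proof}
\emph{The path stays near $\Omega$.} Consider any set $J$ of $n\le\ell$ reflection indices. The path consists of arcs $0,\dots,n$. Extend arc $i$ to an unreflected rotation on all of $[0,\pi]$. Let $(\hat v^i,\hat w^i)$ be its value at time $0$, and let $\lambda_i(t)=\hat b_t\cdot\nabla\hat R(\hat a_t)$ along it. We claim that
\begin{equation}\label{eq:induct}
|(v^i,w^i)-(v,w)|\le i/\ell,\qquad|(v^i_\circ,w^i_\circ)|\le\ell+2i .
\end{equation}
This holds for $i=0$. If it holds for $i$, then~\eqref{eq:typical} applies to arc $i$. By~\eqref{eq:small} we have $|b\cdot\nabla R(a)|\le\rho$, and so
\begin{equation}\label{eq:rate}
|\lambda_i(t)|\le\rho+3\ell\rho\le1,\qquad
|\lambda_i'(t)|=|b^\top\nabla^2R(a)\,b-\hat a\cdot\nabla\hat R(\hat a)|\lesssim d_\ell\qquad(0\le t\le\pi).
\end{equation}
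Suppose the next reflection occurs at time $t$, and write $x=\nabla R(a)$ at that time. The reflection replaces $b$ by $b-\varkappa x$, where $\varkappa=2\lambda_i(t)/(|x|^2+\rho^2)$ satisfies $|\varkappa|\le32\ell^2$. By~\eqref{eq:ab},
\begin{equation}\label{eq:jump}
v^{i+1}=v^i+\varkappa x\sin t,\qquad w^{i+1}=w^i-\varkappa x\cos t .
\end{equation}
This displacement has length $O(\ell^3\sigma)\le1/\ell$. The last velocity coordinate becomes
\[
\frac{|x|^2-\rho^2}{|x|^2+\rho^2}\,b_\circ-\frac{2\rho\,(b\cdot x)}{|x|^2+\rho^2},
\]
which is at most $|b_\circ|+2$ in absolute value. This proves~\eqref{eq:induct} for $i+1$.

\emph{The endpoint.} We have $v'=-v^n$. Summing~\eqref{eq:jump} and using~\eqref{eq:typical} gives $|u\cdot(v+v')|\lesssim\ell^4\omega$. By Taylor's formula,
\[
|S(v^{i+1})-S(v^i)|\le|\varkappa|\,|\nabla S(v^i)\cdot x|+\tfrac12\zeta\varkappa^2|x|^2
\lesssim\ell^{7/2}\zeta\sigma+\ell^6\zeta\sigma^2\lesssim\ell^{7/2}\omega .
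\]
Since $S$ is even, we conclude that
\begin{equation}\label{eq:S}
|S(v')-S(v)|\lesssim\ell^{9/2}\omega .
\end{equation}

\emph{The clocks.} On arc $i$, the function~\eqref{eq:clock} has derivative $\Lambda'=1+\lambda_i/2\in[\frac12,\frac32]$. So the bisection returns the first $j<N$ with $\Lambda(t_j)\ge E$, or $N$ if there is none. There is no reflection if the first exponential variable exceeds $3\pi/2$. An abort requires $\ell+1$ independent exponential variables to sum to at most $3\pi/2$. This has probability at most $(3\pi/2)^{\ell+1}/(\ell+1)!\le e^{-\ell}$.

\emph{The weight.} By~\eqref{eq:rate}, a bisection returns a given $j<N$ with probability
\[
e^{-\Lambda(t_{j-1})}-e^{-\Lambda(t_j)}=\tau\Lambda'(t_j)\,e^{-\Lambda(t_j)+O(d_\ell\tau)},
\]
and it returns $N$ with probability $e^{-\Lambda(t_{N-1})}=e^{-\Lambda(\pi)+O(\tau)}$. Let $T_1<\dots<T_n$ be the reflection times. Reflections do not move $\hat a$, so the values of $\Lambda$ telescope:
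\[
Q(J\mid\hat v,\hat w)=\tau^n\prod_{i=1}^n\Big(1+\frac{\lambda_{i-1}(T_i)}2\Big)
\exp\Big(-\pi-\frac{\hat R(\hat v')-\hat R(\hat v)}2+O(\ell d_\ell\tau)\Big).
\]
The reverse path runs through the same extended arcs with time and velocity reversed. Its clock on arc $i$ has derivative $1-\lambda_i/2$. Since~\eqref{eq:rate} holds on all of $[0,\pi]$, the same computation gives
\[
Q(N-J\mid\hat v',\hat w')=\tau^n\prod_{i=1}^n\Big(1-\frac{\lambda_i(T_i)}2\Big)
\exp\Big(-\pi+\frac{\hat R(\hat v')-\hat R(\hat v)}2+O(\ell d_\ell\tau)\Big).
\]
By~\eqref{eq:reflect}, $\lambda_i(T_i)=-\lambda_{i-1}(T_i)$, so the two products are equal. Substituting into~\eqref{eq:out}, we find that $\hat R$ cancels:
\[
\log r=S(v)-S(v')+O(\ell d_\ell2^{-\ell}).
\]
The bound on $\log r$ now follows from~\eqref{eq:S} and~\eqref{eq:small}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accept}}

Fix a regular $y$ and a unit vector $u$. Let $\mathcal G_0$ be the event that the hypotheses of Lemma~\ref{lem:turn} hold, and let $\mathcal G$ be the event that in addition there is no abort. By Lemmas~\ref{lem:center}--\ref{lem:turn} and a Gaussian tail bound for $(v_\circ,w_\circ)$, we have $\Prob(\mathcal G\mid y)\ge1-6e^{-\ell}$. On $\mathcal G$, the rejection probability $1-\min\{1,r\}$ is $O(\ell^{-1/2}/K)$, and in particular at most $1/(2K)$.

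\emph{Part (a).} Together with~\eqref{eq:regular}, this shows that $\Prob(r<1-\frac1{2K})\le7e^{-\ell}$. Since $\alpha(z)\le\frac1{2K}+\Prob(r<1-\frac1{2K}\mid z)$, Markov's inequality gives $\Pi(\alpha>1/K)\le14Ke^{-\ell}$.

\emph{Part (b).} All expectations here are conditional on $y$. Let $X''$ be the value of $X$ after the transition. It has the same law as $X$, and $\|X\|_{L^4}\lesssim1$ by strong log-concavity (Lemma~\ref{lem:tools}(a)). Put
\[
x_0=2u\cdot(\bar c-\bar q(y))/h,\qquad Y=X+X''-x_0 .
\]
If $\mathcal G$ occurs and the move is accepted, then
\[
Y=u\cdot(v+v')+2u\cdot(c-\bar c)/h=O(\ell^4\omega).
\]
This event has probability at least $1/2$. Hence the constant $x_0$ is $O(1)$, and $\|Y\|_{L^4}\lesssim1$. If $\mathcal G$ occurs and the move is rejected, then $Y=2X-x_0$ is a function of $z$. Given $z$, this second event has probability $O(\ell^{-1/2}/K)$. Applying H\"older's inequality on the complement of $\mathcal G$, we obtain
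\[
\big\|\E[Y\mid z]\big\|_{L^2}\lesssim\ell^4\omega+\frac{\ell^{-1/2}}K\|2X-x_0\|_{L^2}+e^{-\ell/4}\|Y\|_{L^4}\lesssim\frac{\ell^{-1/2}}K .
\]
The function $X+VX=\E[Y\mid z]+x_0$ has mean zero. It is therefore the centered version of $\E[Y\mid z]$, and its norm is at most $1/K$.

\emph{Part (c).} Given $(z,\xi)$ with $y$ regular, the probability in question is at least $\frac12e^{-3\pi/2}\,\Prob(\mathcal G_0\mid z,\xi)$. By Markov's inequality and~\eqref{eq:regular}, $\Prob(\mathcal G_0\mid z,\xi)\ge\frac12$ outside a set of probability $O(e^{-\ell})$. Finally, $\frac14e^{-3\pi/2}>1/500$. \qed

\section{Examples}\label{sec:examples}

\paragraph{Product targets.} Let $f(x)=\sum_iu(x_i)$ in some orthonormal basis, which the algorithm need not know. Suppose that $u''$ and $u'''$ are bounded and that $e^{-u}$ satisfies a Poincar\'e inequality. The function $u$ may be non-convex. Then $L=\sup|u''|$ and $B=\sup|u'''|$, and $\CP$ is independent of $d$ by tensorization. Corollary~\ref{cor:iso} gives the cost $\Ot(d^{1/6})$. Product targets are the setting of the $d^{1/4}$ scaling limit for leapfrog HMC~\cite{BPR13}.

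\paragraph{Logistic regression.} Consider the posterior for $n\ge1$ observations with unit-norm covariates and a standard Gaussian prior. The logistic loss is convex, and its second and third derivatives are bounded by one. As in~\cite[Section~6]{CGJ23}, we may take $L=n+1$ and $B=n$. Strong convexity gives $\CP=1$ and $\beta=0$. Corollary~\ref{cor:lc} gives the cost $\Ot(n^{1/2}d^{1/8}+n^{1/3}d^{1/6})$. With these constants, the bounds of~\cite{CGJ23} and~\cite{Obe26} are $\Ot(nd^{1/4})$ and $\Ot(n^{1/2}d^{1/4})$.

\appendix

\section{Proof of reversibility}\label{app:rev}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Let $z\sim\Pi$ and condition on $(y,\xi)$. By~\eqref{eq:nu}, which uses no smoothness bound, the density of $(\hat v,\hat w,J)$ on $\{|J|\le\ell\}$ is
\[
\mathsf p(\hat v,\hat w,J)\propto\exp\big(-\tfrac12|\hat v|^2-\tfrac12|\hat w|^2-\hat R(\hat v)-S(v)\big)\,Q(J\mid\hat v,\hat w).
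\]
For fixed $J$, the map $(\hat v,\hat w)\mapsto(\hat v',\hat w')$ is a composition of rotations and of maps $(\hat a,\hat b)\mapsto(\hat a,O(\hat a)\hat b)$ with $O(\hat a)$ orthogonal. It preserves Lebesgue measure and the Euclidean norm. Starting from $(\hat v',\hat w')$ and reflecting at $N-J$ retraces the path. Hence
\[
\iota:(\hat v,\hat w,J)\mapsto(\hat v',\hat w',N-J)
\]
is an involution that preserves the product of Lebesgue and counting measure, and $r=(\mathsf p\circ\iota)/\mathsf p$. Where $r>0$, the map $\iota$ sends $(z,z',r)$ to $(Uz',Uz,1/r)$.

Let $\mathsf K(z;dz',dr)$ be the law of the output of a corrected step, restricted to $r>0$. Let $\check{\mathsf K}(z';\cdot)$ be the image of $\mathsf K(Uz';\cdot)$ under $(\tilde z,r)\mapsto(U\tilde z,1/r)$. Changing variables by $\iota$ and using the invariance of $\Pi$ under $U$, we obtain
\[
\Pi(dz)\,r\,\mathsf K(z;dz',dr)=\Pi(dz')\,\check{\mathsf K}(z';dz,dr).
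\]
Apply this identity to steps $1,\dots,j$ in turn. It follows that the same identity holds for $j$ consecutive steps, with endpoint $z'$ and weight $r=r_1\cdots r_j$. Since $\min\{1,r\}=r\min\{1,1/r\}$ for $r>0$, every bounded $H$ satisfies
\[
\E\big[\min\{1,r\}H(z,Uz')\big]=\E\big[\min\{1,r\}H(Uz',z)\big].
\]
For $j=1$, this is the reversibility of $V$. Taking $H$ to depend only on the positions and averaging over $j$ gives the reversibility of $P$.
\end{proof}

\section{Additional proofs for the movement of trajectories}\label{app:move}

The law of $q$ given $y$ is $(h^{-2}-\beta)$-strongly log-concave. Its Poincar\'e constant is therefore at most $h^2/(1-h^2\beta)\le2h^2$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $\xi$, and let $A_j$ be the Jacobian of $y\mapsto c^{(j)}$. Then $A_0=\Id_d$ and
\[
A_{j+1}=\Id_d-\tfrac{h^2}2\big[\nabla^2f(c^{(j)}+h\xi)+\nabla^2f(c^{(j)}-h\xi)\big]A_j .
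\]
Since $h^2L\le\frac18$, induction gives $\|A_j-\Id_d\|_\op\le\frac14$. The Lipschitz constants in spectral norm satisfy $\mathrm{Lip}(A_{j+1})\le(\frac54)^2h^2B+\frac18\mathrm{Lip}(A_j)$. So $A=A_\ell$ is $2h^2B$-Lipschitz.

Let $\mathsf T(q,p)=2c(q+hp)-q$ be the position proposed when there is no reflection. We claim that
\begin{equation}\label{eq:smooth}
\|g-\bar g\|^2\lesssim\E_\Pi\,\big(g(\mathsf T(q,p))-g(q)\big)^2 .
\end{equation}
The map $\mathsf T(q,\cdot)$ is a diffeomorphism, so $\mathsf T(q,p)$ has a density. By mollification and bounded convergence, it suffices to treat smooth $g$ with bounded gradient.

Put $g_1(q)=\E_p\,g(\mathsf T(q,p))$. For a unit vector $u$, define the vector field
\[
Y(p)=h^{-1}\big(u-\tfrac12A(q+hp)^{-1}u\big).
\]
Then $(D_q\mathsf T)u=2Au-u=(D_p\mathsf T)Y$. Gaussian integration by parts gives
\[
u\cdot\nabla g_1(q)=\E_p\big[(g(\mathsf T(q,p))-g(q))\,(p\cdot Y-\operatorname{div}Y)\big].
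\]
We have $|Y|\le2/h$, and $Y$ is $2h^2B$-Lipschitz. By the Gaussian divergence identity and~\eqref{eq:cond},
\[
\E_p(p\cdot Y-\operatorname{div}Y)^2=\E_p|Y|^2+\E_p\operatorname{tr}\big[(DY)^2\big]\le4h^{-2}(1+h^6B^2d)\le8h^{-2}.
\]
Cauchy--Schwarz now gives $h^2|\nabla g_1(q)|^2\le8\,\E_p(g(\mathsf T)-g(q))^2$. Also $(g-g_1)^2\le\E_p(g(\mathsf T)-g(q))^2$. The conditional Poincar\'e inequality yields
\[
\|g-\bar g\|\le\|g-g_1\|+\|g_1-\bar g_1\|\le\|g-g_1\|+\sqrt2\,h\|\nabla g_1\|,
\]
which proves~\eqref{eq:smooth}.

Finally, average~\eqref{eq:smooth} over $\xi$. By Lemma~\ref{lem:accept}(c),
\[
\E\,(g(\mathsf T)-g(q))^2\le1000\,\mathcal Q(g)+O(e^{-\ell}\|g\|_\infty^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Differentiating the convolution gives
\[
\nabla f_h(y)=\frac{y-\bar q(y)}{h^2},\qquad
\nabla^2f_h(y)=\frac{\Id_d}{h^2}-\frac{\Cov(q\mid y)}{h^4}\succeq-\frac{\beta}{1-h^2\beta}\,\Id_d\succeq-2\beta\,\Id_d .
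\]
Poincar\'e constants are subadditive under convolution, and $h^2\le1/L\le\CP$. So $\mu_h$ has Poincar\'e constant at most $2\CP$. From $\|\nabla\phi\|^2=-\ip\phi{\Lop\phi}$ we get $\|\nabla\phi\|^2\le2\CP\|\Lop\phi\|^2$. The integrated Bochner formula then gives
\begin{equation}\label{eq:bochner}
\E\|\nabla^2\phi\|_F^2=\|\Lop\phi\|^2-\E\big[\nabla\phi^\top\nabla^2f_h\nabla\phi\big]\le(1+4\beta\CP)\|\Lop\phi\|^2 .
\end{equation}
The bound $\|\Phi\|\le\sqrt2\,h\|\nabla\phi\|$ follows from $\Cov(q\mid y)\preceq2h^2\Id_d$.

Let $\mathcal O=\Delta_p-p\cdot\nabla_p$ be the Ornstein--Uhlenbeck operator at fixed $q$, and let $\varphi(q,p)=\phi(q+hp)$. Then $\mathcal O\varphi=h^2\Delta\phi-(y-q)\cdot\nabla\phi$, so
\[
\Phi=\mathcal O\varphi-h^2\Lop\phi .
\]
Since $\E[\mathcal O\varphi\mid q]=0$, we obtain $\ip g\Phi=-h^2\ip{\bar g}{\Lop\phi}$.

Expand $\varphi=\sum_n\varphi_n$ by Hermite degree in $p$. Then $\mathcal O\varphi_n=-n\varphi_n$ and $U\varphi_n=(-1)^n\varphi_n$. Therefore
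\[
\|(\Id+U)\mathcal O\varphi\|^2=4\sum_{n\text{ even}}n^2\|\varphi_n\|^2\le8\sum_nn(n-1)\|\varphi_n\|^2=8h^4\,\E\|\nabla^2\phi\|_F^2 .
\]
Together with~\eqref{eq:bochner} and $\|(\Id+U)\Lop\phi\|\le2\|\Lop\phi\|$, this bounds $\|\Phi+U\Phi\|$.

As $f_h$ is smooth, $\Lop$ is essentially self-adjoint on $C_c^\infty(\R^d)$~\cite[Section~3.2]{BGL14}. The kernel of its closure consists of the constants. Its range is thus dense in their orthogonal complement.
\end{proof}

\section{Additional proofs for the acceptance rate}\label{app:accept}

\subsection{Basic concentration bounds}

\begin{lemma}\label{lem:tools}
Let $Z$ have a $\frac12$-strongly log-concave law $\varpi$ on $\R^n$, and let $k\ge2$.
\begin{enumerate}
\item[(a)] If $F$ is real-valued, locally Lipschitz and of polynomial growth, then $\|F(Z)-\E F(Z)\|_{L^k}\lesssim k^{1/2}\|\nabla F(Z)\|_{L^k}$.
\item[(b)] Let $F$ be differentiable, with values in the symmetric $d\times d$ matrices. If $\sum_i|(\partial_iF)u|^2\le\theta^2$ everywhere for all unit $u$, then $\|F(Z)-\E F(Z)\|_{L^k}\lesssim\theta\,(k+\log d)^{1/2}$.
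\item[(c)] If $\varpi(\mathcal A)\ge\frac12$, then $\Prob(\operatorname{dist}(Z,\mathcal A)>2\ell^{1/2})\le e^{-\ell}$.
\item[(d)] Every law $\varpi'$ with a positive $C^1$ relative density satisfies $\mathrm{KL}(\varpi'\|\varpi)\le\E_{\varpi'}|\nabla\log(d\varpi'/d\varpi)|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (d) is the Bakry--\'Emery log-Sobolev inequality~\cite{BGL14}. By Caffarelli's contraction theorem~\cite{Caf00}, $Z$ has the law of $\mathsf C(G)$, where $G$ is standard Gaussian and $\mathsf C$ is $\sqrt2$-Lipschitz. Part (c) then follows from Gaussian isoperimetry.

The Maurey--Pisier inequality~\cite{Pis86} states that a locally Lipschitz map $H$ into a finite-dimensional normed space, with $H(G)$ integrable, satisfies
\[
\|H(G)-\E H(G)\|_{L^k}\le\frac\pi2\,\Big\|\sum_iG_i'\,\partial_iH(G)\Big\|_{L^k},
\]
where $G'$ is an independent copy of $G$. Apply it to $H=F\circ\mathsf C$ and condition on $G$. In the scalar case, the sum is Gaussian with variance at most $2|\nabla F(Z)|^2$, which gives (a).

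In the matrix case, the chain rule gives $\|\sum_i(\partial_iH)^2\|_\op\le2\theta^2$. For fixed symmetric $d\times d$ matrices $A_i$, \cite[Theorem~4.1]{Tro12} states that
\[
\Prob\Big(\Big\|\sum_iG_i'A_i\Big\|_\op\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2\|\sum_iA_i^2\|_\op}\Big).
\]
Integrating this tail bound proves (b).
\end{proof}

\subsection{Bounds on the odd part}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The law of $Z$ is symmetric and satisfies the hypothesis of Lemma~\ref{lem:tools}. The map $Z\mapsto(a,b)$ is orthogonal. Applying Lemma~\ref{lem:tools}(a) to each coordinate gives $\E|Z|^2\lesssim d$, and applying it to $|Z|$ gives the first bound.

The matrix $\nabla^2R(a)$ is odd in $Z$, so it has mean zero. Lemma~\ref{lem:tools}(b), the last inequality in~\eqref{eq:derivs}, and $\ell\ge\log d$ give the second bound. By Lemma~\ref{lem:tools}(a), every unit $u$ then satisfies
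\[
\|u\cdot(\nabla R(a)-\E\nabla R(a))\|_{L^\ell}\lesssim\ell\theta .
\]
Sum the squares over an orthonormal basis and use the triangle inequality in $L^{\ell/2}$. This gives $\|\nabla R(a)-\E\nabla R(a)\|_{L^\ell}\lesssim\ell\sigma$.

Next we compare $\E\nabla R(a)$ with $m$. They are equal at $\chi=0$, where $a$ is standard Gaussian. By Cauchy--Schwarz and Lemma~\ref{lem:tools}(a) with $k=2$,
\[
\Big|\frac d{d\chi}\,\E\,u\cdot\nabla R(a)\Big|=\big|\Cov\big(u\cdot\nabla R(a),S(v)\big)\big|
\lesssim\|\nabla^2R(a)\|_{L^2}\|\nabla S(v)\|_{L^2}\lesssim\ell^{1/2}\zeta\sigma .
\]
This holds for every unit $u$, so $|\E\nabla R(a)-m|\lesssim\ell^{1/2}\zeta\sigma$. The third and fourth bounds follow.

Finally, $\nabla R$ is even and $\nabla S$ is odd. So $b\cdot\nabla R(a)$ and $\nabla S(v)\cdot\nabla R(a)$ are odd in $Z$ and have mean zero. By~\eqref{eq:derivs}, their gradients in $Z$ have norm at most $H$ and $\zeta H$ respectively, where
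\[
H=|\nabla R(a)|+|Z|\,\|\nabla^2R(a)\|_\op .
\]
If $|m|\lesssim\ell\sigma$, the bounds already proved give $\|H\|_{L^\ell}\lesssim\ell\sigma$. Lemma~\ref{lem:tools}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Keep $y$ fixed, and write $R_x$ and $m_x$ for $R$ and $m$ with the center $c$ replaced by $x$:
\[
\nabla R_x(\xi)=\frac{x-y}h+\frac h2\big[\nabla f(x+h\xi)+\nabla f(x-h\xi)\big],\qquad
m_x=\frac{x-y}h+h\,\E\nabla f(x+hG).
\]
As functions of $x$, both differ from $x/h$ by a $(\zeta/h)$-Lipschitz map. By the contraction principle, there is a unique $\bar c$ with $m_{\bar c}=0$. With $\Delta=(c-\bar c)/h$, we have
\begin{equation}\label{eq:Delta}
|m_c-\Delta|\le\zeta|\Delta|,\qquad|\nabla R_c(\xi)-\nabla R_{\bar c}(\xi)-\Delta|\le\zeta|\Delta| .
\end{equation}
The iteration~\eqref{eq:center} contracts by the factor $\zeta\le\frac18$. If $y$ is regular and $|\xi|\le2^\ell$, then
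\[
|\nabla R_c(\xi)|=\frac{|c^{(\ell)}-c^{(\ell+1)}|}h\le8^{-\ell}\big(h|\nabla f(y)|+\zeta|\xi|\big)\le2^{-\ell}\le\theta .
\]
The condition on $\xi$ fails with probability at most $d\,4^{-\ell}\le e^{-\ell}$.

The point $\bar c$ does not depend on $\xi$. We can therefore apply Lemma~\ref{lem:moments} with center $\bar c$ and $\chi=t=0$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
\[
|\nabla R_{\bar c}(\xi)|\lesssim\ell\sigma,\qquad|u\cdot\nabla R_{\bar c}(\xi)|\lesssim\ell\omega .
\]
The second inequality in~\eqref{eq:Delta} gives $|\Delta|\lesssim\ell\sigma$, and then $|u\cdot\Delta|\lesssim\theta+\ell\omega+\ell\zeta\sigma\lesssim\ell\omega$. The first inequality transfers both bounds to $m=m_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Let $\mathcal A$ be the set of $Z$ for which~\eqref{eq:typical} holds, with sufficiently large constants, at all the grid times $t_0,\dots,t_N$. Apply Lemma~\ref{lem:moments} with $\chi=1$, together with~\eqref{eq:goodxi} and Markov's inequality. Under $\nu_1\times\Normal(0,\Id_d)$, each of the $6(2^\ell+1)$ inequalities fails with probability at most $e^{-2\ell}$. So $\mathcal A$ has probability at least $\frac34$ under this law.

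By Lemma~\ref{lem:tools}(d) and Lemma~\ref{lem:moments},
\[
\mathrm{KL}(\nu_1\|\nu)\le\E_{\nu_1}|\nabla R|^2\lesssim\ell^2\sigma^2\le\ell^{-8}.
\]
Pinsker's inequality shows that $\mathcal A$ has probability at least $\frac12$ under $\nu\times\Normal(0,\Id_d)$. Let $\Omega$ be the closed $2\ell^{1/2}$-neighborhood of $\mathcal A$. By Lemma~\ref{lem:tools}(c), it has probability at least $1-e^{-\ell}$.

Now take $Z$ within distance $1$ of $\Omega$ and $t\in[0,\pi]$. Choose $Z^*\in\mathcal A$ with $|Z-Z^*|\lesssim\ell^{1/2}$ and a grid time $t^*$ with $|t-t^*|\le\tau$. Then $|Z|\lesssim d_\ell^{1/2}$. Since $\tau|Z^*|\le1$, the vectors $v,a,b$ differ from their starred versions by $O(\ell^{1/2})$. By~\eqref{eq:derivs}, $\|\nabla^2R\|_\op\lesssim\ell^{1/2}\theta$ on the segment from $a^*$ to $a$. Hence
\[
|\nabla R(a)-\nabla R(a^*)|\lesssim\ell\theta,
\]
which gives the first line of~\eqref{eq:typical}. For the second line, observe that
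\begin{align*}
|b\cdot\nabla R(a)-b^*\cdot\nabla R(a^*)|&\lesssim\ell^{1/2}\cdot\ell\sigma+d_\ell^{1/2}\cdot\ell\theta\lesssim\ell^{3/2}\sigma,\\
|\nabla S(v)\cdot\nabla R(a)-\nabla S(v^*)\cdot\nabla R(a^*)|&\lesssim\zeta\ell^{1/2}\cdot\ell\sigma+\zeta d_\ell^{1/2}\cdot\ell\theta\lesssim\ell^{3/2}\zeta\sigma .\qedhere
\end{align*}
\end{proof}

\end{document}
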